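# Tyler's M-estimator with a vanishing fraction of inliers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tyler's M-estimator recovers a $d$-dimensional subspace of $\mathbb R^D$ when more than a fraction $d/D$ of the data lie on it. This paper asks what can be done in polynomial time when the inliers are elliptical, the outlier distribution is arbitrary, and the fraction $\alpha$ of inliers among the $N$ points tends to zero. We compute polynomially many subsets of the data. On one of them, Tyler's M-estimator either collapses onto a proper subspace containing the inliers, or has squared relative Frobenius error at most
$$N^{\varepsilon}\Big(\frac{D^2}{\alpha N}+\alpha^{-1/k}+D\,(\alpha^2N)^{-1/(2k)}\Big).$$
This holds for any fixed $k$ and $\varepsilon$ for which the bound is at most $D$, with no assumption on condition numbers. The first term is the error on clean data. For the other two we prove a matching lower bound against low-degree polynomials. In particular, if $d/D$ is any constant below $1$, $N$ is polynomial in $D$, and the outliers are in general position, then $N^\varepsilon\max(D,\sqrt N)$ inliers suffice for exact subspace recovery.

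*Keywords:* M-estimator, subspace recovery, list-decodable estimation, Poincaré inequality.

## 1. Introduction

Robust subspace recovery asks for a subspace that contains part of a data set when the other points carry no information. Zhang [1] showed that Tyler's M-estimator solves this problem above the inlier fraction $d/D$. The estimator was designed for elliptical data, but that theorem uses only the general position of the points. The purpose of this work is to find how far the threshold falls when the inliers are elliptical and nothing more is asked of the outliers.

### 1.1 Notation and conventions

The data set $\mathcal X$ consists of $N$ independent samples from $\alpha\mu_1+(1-\alpha)\mu_0$ on $\mathbb R^D\setminus\{0\}$. We put $N_1=\alpha N$.

The inlier distribution $\mu_1$ is the law of $s\,\Sigma_*^{1/2}g$, where $g\sim N(0,I)$ and $s$ is a nonzero scalar that may depend on $g$. The scatter matrix $\Sigma_*\succeq0$ is unknown. Its range is $L_*$, and $d=\dim L_*\le D$. The outlier distribution $\mu_0$ is arbitrary and may depend on $\Sigma_*$.

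We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms. The positive part of a symmetric matrix $S$ is $S_+$. Scatter is defined only up to scale, so we measure the error of an estimate $S\succ0$ by
$$\operatorname{err}(S)=\Big\|\frac{D\,S^{-1/2}\Sigma_*S^{-1/2}}{\operatorname{tr}(S^{-1}\Sigma_*)}-I\Big\|_F^2 .$$
"With high probability" (w.h.p.) means with probability $1-o(1)$ as $N\to\infty$, uniformly in the parameters not declared fixed.

### 1.2 Tyler's M-estimator on a subset

Tyler's M-estimator [2] of a finite set $V$ is the solution $S\succ0$ of
$$\frac1{|V|}\sum_{y\in V}\frac{yy^T}{y^TS^{-1}y}=\frac SD .$$
If a subspace $W$ contains more than a fraction $\dim W/D$ of $V$, there is no solution. In [1] this failure is what reveals $L_*$. Our main result says that a subset on which the estimator does its job can be found even when almost all points are outliers. For an integer $k\ge1$, let
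$$\Delta_k=\frac{D^2}{N_1}+\alpha^{-1/k}+D\,(\alpha^2N)^{-1/(2k)} .$$

**Theorem 1.1.** *Fix $k\ge1$ and $\varepsilon>0$, and suppose that $N^\varepsilon\Delta_k\le D$. A randomized polynomial-time algorithm outputs a list of subspaces and of Tyler's M-estimators of subsets of $\mathcal X$. With high probability the list contains*

1. *a proper subspace of $\mathbb R^D$ that contains $L_*$, or*
2. *a matrix $S$ with $\operatorname{err}(S)\le N^\varepsilon\Delta_k$.*

If $\Sigma_*$ is nonsingular, only the second case can occur. If it is singular, then $\operatorname{err}(S)\ge D-d$ for every $S$, and this leads to exact recovery.

**Theorem 1.2.** *Suppose that $\mu_0(W)=0$ for every proper subspace $W$. If $D-d>N^\varepsilon\Delta_k$ for some fixed $k$ and $\varepsilon$, then w.h.p. $L_*$ can be computed exactly in polynomial time.*

*In particular, for fixed $\eta,\varepsilon,C>0$, this is so whenever $d\le(1-\eta)D$, $N\le D^C$ and*
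$$N_1\ge N^\varepsilon\max(D,\sqrt N). \tag{1.1}$$

The hypothesis on $\mu_0$ is the one given in [1] as an example of general position. Condition (1.1) replaces the requirement $N_1>(d/D)N$ of that paper. For $d=0.99D$, Tyler's M-estimator of the whole sample needs 99 percent of the points to be inliers, whereas $D^{1+\varepsilon}$ inliers among $D^2$ points are enough here. Small codimensions are covered too: for $k=1$, it suffices that $N_1\ge N^\varepsilon(D^2+N)/(D-d)$.

The term $D^2/N_1$ is the usual error of estimating a scatter matrix from $N_1$ clean samples (see [3] for Tyler's M-estimator). The next theorem shows that low-degree polynomials cannot improve on the other two terms, once $k$ is optimized.

**Theorem 1.3.** *Fix $\varepsilon\in(0,1)$. Let $1/N\le\alpha\le1/2$ and $N^\varepsilon\le D-d\le N^{-\varepsilon}D$, and suppose that*
$$D-d\le N^{-\varepsilon}\big(\alpha^{-1/k}+D(\alpha^2N)^{-1/(2k)}\big)\quad\text{for every }k\ge1 .$$
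*Let $L_*$ be uniformly random and let $\mu_1$ be uniform on its unit sphere. There is a distribution $\mu_0$ on the unit sphere, depending on $L_*$ and vanishing on proper subspaces, such that every polynomial $P$ of degree at most $N^{\varepsilon/20}$ satisfies*
$$|\mathbb EP(\mathcal X)-\mathbb E_0P(\mathcal X)|\le o(1)\sqrt{\operatorname{Var}_0P(\mathcal X)} .$$
*Here the subscript $0$ refers to $N$ independent uniform points on the unit sphere.*

Recovering $L_*$ would distinguish these two models. Such a bound is evidence of hardness and not a proof of it. Indeed, Jia and Vijayaraghavan [4] give instances with $d=O(1)$ on which low-degree predictions fail.

### 1.3 Previous works

Hardt and Moitra [5] also reached the threshold $d/D$, and showed that going below it on worst-case data is small set expansion hard. Lerman and Zhang [6] analyzed Tyler's M-estimator at the threshold. Bhaskara et al. [7] obtained a fraction of order $(d/D)^\ell$ from $D^{O(\ell)}$ points when the outliers are randomly perturbed.

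Gaussian inliers among arbitrary outliers are studied in list-decodable estimation [8–11]:

- Bakshi and Kothari [9] estimate the projector onto $L_*$ with Frobenius error $O(1/\alpha)$ from $(D\log D/\alpha)^{16}$ points.
- Ivkov and Kothari [10] obtain arbitrary accuracy, in time $D^{\operatorname{poly}(1/\alpha)}$.
- Diakonikolas et al. [11] come closest to Theorem 1.1. They obtain squared relative error $\tilde O(\alpha^{-8})$ from $\tilde O(D^2/\alpha^6)$ points, which is below $D$ only when $\alpha>D^{-1/8}$.

Theorem 1.1 covers every polynomially small $\alpha$, and applies with as few as $N^\varepsilon\max(D,\sqrt N)$ inliers. The works above are stronger in two respects: their outliers may be chosen after seeing the inliers, and their list sizes depend only on $\alpha$. For a small fraction of outliers, subquadratic sample sizes were studied in [12].

Several of our tools have precedents. Recursive cutting along quadratic forms is a version of the multifilter [13, 11]. Poincaré inequalities certify moments in [14], nested spectral subspaces appear in [15], and a few planted vertices are guessed in [16]. The proof of Lemma 3.3 adapts a rotation argument of Kane [17]. Theorem 1.3 follows the moment-matching method of [18].

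The main new step is Lemma 3.4. It trims an arbitrary distribution until a Poincaré inequality holds on a prescribed space of polynomials, and it keeps almost all of the elliptical component. We apply it to a space of dimension $O(N+D^k)$ built from the data, in place of all polynomials of degree $2k$. This is where the saving in sample size comes from.

### 1.4 Structure of this paper

Section 2 collects the subroutines and the properties of the inliers that we need. Section 3 proves Theorems 1.1 and 1.2, and then treats implementation and noise. Section 4 lists open questions. The Appendix proves the technical lemmas and Theorem 1.3.

## 2. Preliminaries

Until the end of Section 5.3 we assume $N^\varepsilon\Delta_k\le D$. This gives $D\ge N^\varepsilon$ and $N_1\ge N^\varepsilon D$. Let $r=N^\theta$, where $\theta>0$ is small in terms of $k$ and $\varepsilon$. We write $a\lesssim b$ if $a\le r^Cb$ for large $N$, with an exponent that depends only on $k$. Multiplicative constants may also depend on $\theta$.

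We split $\mathcal X$ into a constant number of batches of equal size. With high probability each contains $\Theta(N_1)$ inliers. One of them is the *working batch*. A batch is *fresh* if it has not been used before.

### 2.1 Normalization and subroutines

For an invertible matrix $A$, the *image* of a point $y$ is $x=\sqrt D\,Ay/|Ay|$. Put
$$B=A\Sigma_*^{1/2}/\|A\Sigma_*^{1/2}\|_F,\qquad \Sigma_A=D\,BB^T .$$
The image of an inlier is $\pm\sqrt D\,Bg/|Bg|$. We have $\operatorname{tr}\Sigma_A=D$ and $\operatorname{err}((A^TA)^{-1})=\|\Sigma_A-I\|_F^2$.

We use two polynomial-time subroutines, whose failure probabilities can be made exponentially small.

**(T)** [19, 20]. Given a finite multiset $V$ of nonzero vectors, one can find either a subspace $W$ with $|V\cap W|>|V|\dim W/D$, or a matrix $A$ for which the images of $V$ satisfy
$$\big\|\operatorname{avg}_Vxx^T-I\big\|\le1/N. \tag{2.1}$$
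In the second case $(A^TA)^{-1}$ is Tyler's M-estimator of $V$, computed to this accuracy.

**(Q)** [21]. Given vectors $z_i$, one can maximize $\sum_i|\langle Q,z_i\rangle|$ over unit vectors $Q$ within a factor of $2$. The square of the maximum is $\max_{\sigma_i=\pm1}|\sum_i\sigma_iz_i|^2$, to which Nesterov's $2/\pi$ theorem applies.

### 2.2 Probabilistic tools

By hypercontractivity and the Paley–Zygmund inequality, a quadratic polynomial $p$ of a Gaussian vector satisfies
$$\mathbb P\big(|p|\ge|\mathbb Ep|/2\big)\ge c_0 \tag{2.2}$$
for an absolute constant $c_0>0$.

Let $0\preceq X\preceq bI$ be a matrix of polynomial dimension that depends on one data point, and let $\hat X$ be its average over a fresh batch. The matrix Chernoff bound [22] gives, w.h.p.,
$$\tfrac12\big(\mathbb EX+\tfrac{rb}NI\big)\preceq\hat X+\tfrac{rb}NI\preceq2\big(\mathbb EX+\tfrac{rb}NI\big). \tag{2.3}$$

The matrices $A$ will depend on the working batch, so we need uniform bounds for that batch. Let it contain $m$ inliers, and rescale their Gaussian vectors $g_1,\dots,g_m$ to length $\sqrt D$.

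**Lemma 2.1.** *With high probability the following hold.*

- **(a)** $\operatorname{avg}_ig_ig_i^T\preceq2I$.
- **(b)** $\operatorname{avg}_i|g_i^THg_i-\operatorname{tr}H|\le(\log N)(1+D/\sqrt m)\|H\|_F$ *for all symmetric $H$.*
- **(c)** *For all $H\succeq0$ and $s\in(0,1)$, at most $(2s+o(1))m$ indices have $g_i^THg_i<s^2\operatorname{tr}H/2$.*
- **(d)** *For all $H\succeq0$ with $\operatorname{tr}H=1$ and $\|H\|_F^2\le r^2/D$, at most $Cr^2D\log N$ indices have $g_i^THg_i<1/2$.*
- **(e)** *A subspace $W\not\supseteq L_*$ contains at most $\dim W$ inliers.*

## 3. The proof of main results

Call a matrix $G\succeq0$ a *witness* for $A$ if $\operatorname{tr}(G\Sigma_A)>r\operatorname{tr}G$. A witness is a quadratic form that is much larger on the inliers than on a typical point of a set satisfying (2.1).

Theorem 1.1 rests on the following proposition, which is proved in Section 3.4.

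**Proposition 3.1.** *There is an exponent $a=a(k)\ge0$ such that the following holds with $\delta=(r^a\Delta_k)^{1/2}$. Given $A$ and a constant number of fresh batches, one can compute a list of symmetric matrices in polynomial time. With high probability, either the list contains a witness for $A$, or $\|\Sigma_A\|_F^2\le r^2D$ and the list contains an $S$ with $\|S-\Sigma_A\|_F\le\delta$.*

We choose $\theta$ so that $r^{a+10}\le N^\varepsilon$. Call $A$ *tame* if
$$\|\Sigma_A\|_F^2\le r^2D\qquad\text{and}\qquad\|(\Sigma_A-rI)_+\|_F\le2\delta .$$

**Lemma 3.2.** *Assume the conclusions of Lemma 2.1, and let $A$ be tame. After discarding $o(m)$ inliers of the working batch, the images of the others satisfy*
$$\sum\big|x^TQx-\operatorname{tr}(Q\Sigma_A)\big|\le r^3\delta m$$
*for every symmetric $Q$ with $\|Q\|_F\le1$. If also $\|Q\|\le1/\delta$, the bound holds without discarding any inlier.*

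### 3.1 The algorithm

The *tree* of a subset of the working batch has that subset as its root. A nonempty node $V$ is processed as follows.

1. Apply (T). If it returns $W$, output $W$ and give $V$ the single child $V\setminus W$.
2. Otherwise output $(A^TA)^{-1}$. Define $\operatorname{dev}(Q)=\operatorname{avg}_V|x^TQx-\operatorname{avg}_Vx^TQx|$. Use (Q) to maximize it within a factor of $2$ over symmetric $Q$ with $\|Q\|_F\le1$. If the value found is at most $r^4\delta$, then $V$ is a leaf.
3. Otherwise clip the eigenvalues of $Q$ to $[-1/\delta,1/\delta]$. Choose a threshold uniformly between the least and greatest values of $x^TQx$ on $V$, and split $V$ there into two children.

A tree has $O(N)$ nodes. The algorithm runs $\lceil3/\theta\rceil+1$ phases, starting from the whole working batch.

In a phase it builds the tree of every current set. At each node $V$ that has a matrix $A$, it runs Proposition 3.1 on the batches reserved for this phase. For each listed $S$ and each
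$$Q\in\{S,\ (S-rI)_+,\ S-I\},$$
it passes to the next phase the $\lfloor|V|/r^{1/3}\rfloor$ points of $V$ with the largest values of $x^TQx$. The total work is polynomial.

### 3.2 Proof of Theorem 1.1

Suppose that a phase starts with a set containing $m-o(m)$ inliers. We show that w.h.p. it either produces a correct output, or passes on a set that is smaller by a factor $r^{1/3}$ and still contains $m-o(m)$ inliers. The latter cannot happen in every phase, so the theorem follows.

*Descending the tree.* Stop at a node if its subspace $W$ contains $L_*$, if its matrix $A$ is not tame, or if it is a leaf. At any other node move to a child. In Step 3, choose the side of the threshold that contains $\operatorname{tr}(Q\Sigma_A)$. For a move from $V$ to $V'$, the *loss* is the number of inliers in $V\setminus V'$, and the *progress* is $1-|V'|/|V|$. The total progress is at most $1+\log N$.

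In Step 1 the loss is at most $\dim W$ by Lemma 2.1(e), and the progress is at least $\dim W/D$.

In Step 3, clipping changes $Q$ by at most $\delta$ in nuclear norm. By (2.1) it changes $\operatorname{dev}(Q)$ by at most $4\delta$, so the clipped matrix has $\operatorname{dev}(Q)\ge r^4\delta/2$. Let $\ell$ be the length of the range of $x^TQx$ on $V$, and let $p$ be the fraction of $V$ below the threshold. Two points are separated with probability $|x^TQx-x'^TQx'|/\ell$. Hence the expected progress is at least
$$\mathbb E\,p(1-p)=\frac{\operatorname{avg}_{x,x'}|x^TQx-x'^TQx'|}{2\ell}\ge\frac{r^4\delta}{4\ell}.$$
The expected loss is at most $r^3\delta m/\ell$ by Lemma 3.2.

Summing over the moves, the expected total loss is at most $(D+4m/r)(1+\log N)=o(m)$. So w.h.p. we stop at a node $V$ with $m-o(m)$ inliers. If $W\supseteq L_*$ there, we are done. Otherwise the node has a matrix $A$. It is independent of the batches reserved for this phase, so Proposition 3.1 applies. There are three cases.

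*Case 1: the list contains a witness $G$.* By (2.1), at most $2|V|/\sqrt r$ points of $V$ have $x^TGx\ge\sqrt r\operatorname{tr}G$. Apply Lemma 2.1(a) and (c) with $s=r^{-1/7}$. All but $o(m)$ inliers have $|Bg_i|^2\le1/s$ and
$$x^TGx\ge\tfrac12s^3\operatorname{tr}(G\Sigma_A)>\sqrt r\operatorname{tr}G .$$
The set passed on for $Q=G$ therefore contains $m-o(m)$ inliers.

In the other two cases, $\|\Sigma_A\|_F^2\le r^2D$ and some listed $S$ has $\|S-\Sigma_A\|_F\le\delta$.

*Case 2: $A$ is not tame.* Put $G=(S-rI)_+$. Taking positive parts is a contraction in Frobenius norm, so $\|G\|_F>\delta$. Then
$$\operatorname{tr}\big(G(\Sigma_A-rI)\big)\ge\|G\|_F^2-\delta\|G\|_F>0 .$$
Thus $G$ is a witness, and the argument of Case 1 applies.

*Case 3: $A$ is tame and $V$ is a leaf.* If $\|\Sigma_A-I\|_F\le r^5\delta$, then the output $(A^TA)^{-1}$ has error at most $r^{a+10}\Delta_k$, as required. Otherwise let $Q=(S-I)/\|S-I\|_F$, so that
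$$\operatorname{tr}(Q\Sigma_A)-\operatorname{tr}Q\ge(r^5-2)\delta .$$
By (2.1), the average of $x^TQx$ over $V$ is within $1$ of $\operatorname{tr}Q$. By Lemma 3.2, all but $o(m)$ inliers exceed this average by at least $r^5\delta/2$. Since $V$ is a leaf, $\operatorname{dev}(Q)\le2r^4\delta$, so at most $4|V|/r$ points do so. The set passed on for $S-I$ therefore contains $m-o(m)$ inliers. ∎

### 3.3 Proof of Theorem 1.2

Every matrix has error at least $D-d$, so the list of Theorem 1.1 contains a proper subspace that contains $L_*$. Almost surely, any $D$ outliers are linearly independent, any $D-d$ outliers are independent modulo $L_*$, and any $d$ inliers are independent.

A proper subspace that does not contain $L_*$ therefore holds fewer than $2D$ data points. Choose any listed $W$ that holds at least $2D$ points, so that $W\supseteq L_*$. The outliers in $W$ are independent modulo $L_*$. Hence the inliers are exactly those points of $\mathcal X\cap W$ that lie in the span of the others, and they span $L_*$.

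Under (1.1), take $k\ge2C$. Then $\Delta_k\le DN^{-\varepsilon}+\sqrt D+DN^{-\varepsilon/k}$, and the first part applies with a smaller $\varepsilon$. ∎

### 3.4 Proof of Proposition 3.1

Write $\Sigma=\Sigma_A$. Replace each fresh point by its image, multiplied by a random sign. These points have a symmetric law $\mu\ge\alpha\gamma$ on the sphere of radius $\sqrt D$, where $\gamma$ is the law of $\sqrt D\,Bg/|Bg|$.

The symbol $\nabla$ denotes the derivative along this sphere. A *region* is a subset $R=-R$ of the sphere whose membership can be tested in polynomial time. Put
$$\mathcal V(R,q)=\min_{c\in\mathbb R}\int_R(q-c)^2\,d\mu .$$
To *guess an inlier* means to try every point of a fresh batch. The analysis follows the branch that uses the first inlier of the batch. A constant number of guesses costs a polynomial factor.

**Lemma 3.3.** *Suppose that $\|\Sigma\|_F^2\le r^2D$. Let $\Psi$ be a vector-valued polynomial of degree at most $2k$, and let $x,z\sim\gamma$ be independent. With high probability, either $\nabla\Psi(x)^T\nabla\Psi(x)$ is a witness or*
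$$|\Psi(x)-\Psi(z)|\le r^2\|\nabla\Psi(x)\|_F .$$

The proof is in the Appendix. Imposing this inequality a few times gives a Poincaré inequality.

**Lemma 3.4.** *Suppose that $\|\Sigma\|_F^2\le r^2D$. Let $R$ be a region. Let $\Phi$ be a polynomial map of degree at most $2k$, with $N^{O(1)}$ coordinates, such that $\|\nabla\Phi\|_F^2\lesssim1$ on $R$. With a constant number of fresh batches and guesses, one can compute a list of matrices and a region $R'\subseteq R$ with the following property. With high probability, either the list contains a witness, or $\gamma(R\setminus R')=o(1)$ and*
$$\mathcal V(R',f\cdot\Phi)\lesssim\int_R|\nabla(f\cdot\Phi)|^2\,d\mu+\frac{|f|^2}N\qquad\text{for all vectors }f. \tag{3.1}$$

*Proof.* Rescale so that $\|\nabla\Phi\|_F\le1$ on $R$. Let
$$\mathcal E=\int_R\nabla\Phi\,\nabla\Phi^T\,d\mu+\frac rNI ,$$
and let $\hat{\mathcal E}$ be its empirical version on a fresh batch. By (2.3), $\mathcal E/2\preceq\hat{\mathcal E}\preceq2\mathcal E$. Put $\Psi=\hat{\mathcal E}^{-1/2}\Phi$, so that $\|\nabla\Psi\|_F^2\le N/r$ on $R$.

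Start with $R^0=R$ and the projector $\Pi_0=I$. Given $R^i$ and $\Pi_i$, put $\Psi_i=\Pi_i\Psi$ and guess an inlier $z_i$. Let $R^{i+1}$ consist of those $x\in R^i$ for which both $x$ and $-x$ satisfy
$$|\Psi_i(x)-\Psi_i(z_i)|\le r^2\|\nabla\Psi_i(x)\|_F . \tag{3.2}$$
Add $\nabla\Psi_i(y)^T\nabla\Psi_i(y)$ to the list for every $y$ in a fresh batch. If this matrix is a witness with $\gamma$-probability at least $1/r$, then w.h.p. a witness is listed. Otherwise Lemma 3.3 and Markov's inequality give $\gamma(R^i\setminus R^{i+1})=o(1)$ w.h.p.

On the range of $\Pi_i$ define
$$C_i=\int_{R^{i+1}}\big(\Psi_i-\Psi_i(z_i)\big)\big(\Psi_i-\Psi_i(z_i)\big)^Td\mu .$$
By (3.2), $\operatorname{tr}C_i\le2r^4\operatorname{rank}\Pi_i$, and the integrand has norm at most $r^3N$. Let $\hat C_i$ be the empirical version on a fresh batch. By (2.3), $\hat C_i+r^4I$ and $C_i+r^4I$ agree within a factor of $2$. In particular $\operatorname{tr}\hat C_i\le5r^4\operatorname{rank}\Pi_i$.

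Let $\Pi_{i+1}$ project onto the eigenvectors of $\hat C_i$ with eigenvalue above $5r^5$. Then
$$\operatorname{rank}\Pi_{i+1}\le\frac{\operatorname{rank}\Pi_i}r,\qquad h^TC_ih\le12r^5|h|^2\quad\text{for }h\in\operatorname{range}(\Pi_i-\Pi_{i+1}).$$
After a constant number $j$ of steps, $\Pi_j=0$. Take $R'=R^j$.

Write $f\cdot\Phi=h\cdot\Psi$, so that $|h|^2\le2f^T\mathcal Ef$, and decompose $h=\sum_i(\Pi_i-\Pi_{i+1})h$. The Cauchy–Schwarz inequality gives $\mathcal V(R',h\cdot\Psi)\le12jr^5|h|^2$, which proves (3.1). ∎

**The procedure.** Start with the whole sphere and perform $2\lceil1/\theta\rceil+2$ rounds. A round that starts from a region $R$ does the following.

1. Let $S$ be the average of $yy^T$ over the points of a fresh batch that lie in $R$. List $S$, and put $\xi(x)=x^TSx/D$.
2. Take a fresh batch $Y$ and list $yy^T$ for all $y\in Y$. Let $\Phi(x)$ have the coordinates
$$D^{-j/2}x^{\otimes j}\quad(j=1,2,k),\qquad N^{-1/2}\,\xi(x)^i\Big(\frac{x\cdot y}{\sqrt D}\Big)^{2j}\quad(i,j\ge0,\ i+j\le k,\ y\in Y).$$
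3. Let $R_0=\{x\in R:\ \xi(x)\le r^2,\ \|\nabla\Phi(x)\|_F^2\le r^{5k}\}$.
4. Apply Lemma 3.4 with this $\Phi$ repeatedly, to get $R_0\supseteq R_1\supseteq\dots\supseteq R_J$ with $J=\lceil10k/\theta\rceil$. List the matrices that it produces. The next round starts from $R_J$.

We show that, apart from an event of probability $o(1)$, a run that lists no witness lists a good matrix $S$.

**Step 1: the inliers survive.** Let $\kappa(x)=x^T\Sigma x/D$. The matrix $yy^T$ is a witness exactly when $\kappa(y)>r$. So we may assume that $\kappa\le r$ on every batch $Y$, and that
$$\mu\{\kappa>r\}\le r/N. \tag{3.3}$$
For an inlier, $\kappa=D|B^TBg|^2/|Bg|^2$, and the numerator has mean $\|\Sigma\|_F^2/D$. Since $\gamma\{\kappa>r\}\le r/N_1=o(1)$, inequality (2.2) forces $\|\Sigma\|_F^2\le r^2D$. It follows that $|Bg|^2\in[1/2,2]$ w.h.p.

As $S$ is not a witness, $\operatorname{tr}(S\Sigma)\le rD$, so $\gamma\{\xi>r^2\}=o(1)$. For an inlier $x$ and $y\in Y$, we have $x\cdot y/\sqrt D=(Bg\cdot y)/|Bg|$, and the numerator is Gaussian with variance $\kappa(y)\le r$. Also $|\nabla\xi|^2\le4\xi$. Hence the expectation of $\|\nabla\Phi\|_F^2$ on the event $\{\xi\le r^2,\ |Bg|^2\ge1/2\}$ is $O(r^{4k})$, and $\gamma(R\setminus R_0)=o(1)$.

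Together with Lemma 3.4, this shows that every region of the procedure has $\gamma$-measure $1-o(1)$.

From now on replace $\mu$ by its restriction to $\{\kappa\le r\}$. Inequality (3.1) remains true, because by (3.3) the removed set contributes $\lesssim|f|^2/N$ to its right side.

All regions have mass between $\alpha/2\ge1/N$ and $1$. So there are two consecutive rounds during which the mass falls by a total factor of at most $r$. We analyze these two rounds. Let $w$ be the mass at their start.

**Step 2: from Poincaré inequalities to moments.** Suppose that, in one of the two rounds, a function $t$ with $|t|\le2N$ satisfies
$$\int_{R_1}t^2\,d\mu\lesssim\sigma^2w,\qquad\int_{R_1}|\nabla t|^{2k}d\mu\lesssim b,\qquad\mathcal V(R_{i+1},t^k)\lesssim\int_{R_i}|\nabla(t^k)|^2d\mu+\eta$$
for $1\le i<J$, where $\eta\ge1/N$. We claim that
$$\int_{R_J}t^{2k}\,d\mu\lesssim F:=\sigma^{2k}w+b+\eta. \tag{3.4}$$

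By Chebyshev's inequality, $|t|\lesssim\sigma$ on half of the mass of $R_{i+1}$. This bounds the minimizing constant in $\mathcal V(R_{i+1},t^k)$ and gives
$$\int_{R_{i+1}}t^{2k}d\mu\lesssim\mathcal V(R_{i+1},t^k)+\sigma^{2k}w .$$
Let $a_i=F+\int_{R_i}t^{2k}d\mu$. Hölder's inequality now yields $a_{i+1}\lesssim a_i^{1-1/k}F^{1/k}$. The sequence $a_i$ is nonincreasing and $a_1/a_J\le N^{2k+2}$, so $a_i\le ra_{i+1}$ for some $i$. For this $i$ we get $a_{i+1}\lesssim F$, which proves (3.4).

**Step 3: the first round.** Let $v$ be a unit vector. The function $v\cdot x$ is odd and has a coefficient vector with $|f|^2=D$. So (3.1) gives $\int_{R_1}(v\cdot x)^2d\mu\lesssim w$.

Next apply (3.1) to $x^TQx$, for which $|f|^2=D^2\|Q\|_F^2$. Then apply (3.4) to $t=v\cdot x$, with $\eta=D^k/N$. The region $R$ that starts the second round therefore satisfies
$$\int_R(v\cdot x)^2d\mu\lesssim w,\qquad\mathcal V(R,x^TQx)\lesssim\Big(w+\frac{D^2}N\Big)\|Q\|_F^2,\qquad\int_R(v\cdot x)^{2k}d\mu\lesssim1+\frac{D^k}N \tag{3.5}$$
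for all unit vectors $v$ and symmetric matrices $Q$.

**Step 4: the second round.** Let $S$ be the matrix listed at the start of this round, and let $\bar S$ be the mean of $xx^T$ over $R$. Since $\|xx^T\|_F=D$, a variance bound and (3.3) give $\|S-\bar S\|_F^2\lesssim D^2/N_1$ w.h.p. Put
$$E=\Sigma-S,\qquad e=\|E\|_F^2,\qquad t_0=\frac{\operatorname{tr}(E\bar S)}D,\qquad t(x)=\frac{x^TEx}D-t_0=\kappa(x)-\xi(x)-t_0 .$$
We must show that $e\lesssim\Delta_k$. Note that $|t_0|\le2\|\bar S\|\lesssim1$.

The unknown function $t^k$ is close to the span of the coordinates of $\Phi$. To see this, let $g_y$ be the Gaussian vector of an inlier $y\in Y$, and define
$$\kappa_j(x)=\operatorname{avg}_{\text{inliers }y\in Y}\frac{(x\cdot Bg_y)^{2j}}{(2j-1)!!},\qquad q=\sum_{j=0}^k\binom kj\kappa_j\,(-\xi-t_0)^{k-j}.$$
Since $x\cdot Bg_y=|Bg_y|\,(x\cdot y)/\sqrt D$, we have $q=f\cdot\Phi$, and $|f|^2\lesssim N/N_1$ w.h.p.

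Since $x\cdot Bg_y\sim N(0,\kappa(x))$, the function $\kappa_j$ and its gradient are unbiased estimates of $\kappa^j$ and its gradient. Their variances are $\lesssim1/N_1$ wherever $\kappa\le r$. By Markov's inequality, w.h.p.
$$\int_{R_0}\big(|q-t^k|^2+|\nabla(q-t^k)|^2\big)d\mu\lesssim1/N_1 .$$
Applying (3.1) to $q$ shows that $t$ satisfies the third hypothesis of Step 2 with $\eta=1/N_1$.

We have $|\nabla t|^2\le4x^TE^2x/D^2$. So (3.5) and Jensen's inequality give the other two hypotheses, with
$$\sigma^2=\frac e{D^2}\Big(1+\frac{D^2}{Nw}\Big),\qquad b=\Big(\frac e{D^2}\Big)^k\Big(1+\frac{D^k}N\Big).$$
As $\alpha/2\le w\le1$, inequality (3.4) becomes
$$\int_{R_J}t^{2k}d\mu\lesssim\Big(\frac e{D^2}\Big)^k\Big(1+\alpha\Big(\frac{D^2}{N_1}\Big)^k+\frac{D^k}N\Big)+\frac1{N_1}. \tag{3.6}$$

For an inlier, $|Bg|^2t(x)$ is a quadratic polynomial in $g$ with mean $\operatorname{tr}(E(\Sigma-\bar S))/D$. This mean is at least $e/(2D)$ unless $e\lesssim D^2/N_1$, in which case we are done. By (2.2), and because $\gamma(R_J\cap\{\kappa\le r\})=1-o(1)$, the left side of (3.6) is at least a constant times $\alpha(e/D)^{2k}$. Therefore
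$$e^k\lesssim\frac1\alpha+\Big(\frac{D^2}{N_1}\Big)^k+\frac{D^k}{N_1}\qquad\text{or}\qquad e^{2k}\lesssim\frac{D^{2k}}{\alpha^2N}.$$
Since $N_1\ge\sqrt{\alpha^2N}$, both cases give $e\lesssim\Delta_k$. ∎

### 3.5 Implementation issues

Running times count arithmetic operations on real numbers. They do not depend on the conditioning of $\Sigma_*$ or of the outliers, because (T) is strongly polynomial.

If $\alpha$ is unknown, one can try the values $2^{-j}$ and merge the lists, since Theorem 1.1 allows surplus inliers to be counted as outliers. The dimension $d$ is never used.

The exponent of the running time depends on $k$ and $\varepsilon$ and is large. The algorithm is not meant for practical use in this form.

### 3.6 Stability of subspace recovery

Noisy inliers, such as Gaussian points on a subspace with added Gaussian noise, have a nonsingular $\Sigma_*$. Theorem 1.1 applies to them at every noise level, and its estimate determines the principal subspace as follows.

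**Proposition 3.5.** *Let $\lambda_1\ge\dots\ge\lambda_D>0$ be the eigenvalues of $\Sigma_*$, and let $p<D$. Let $L$ and $\hat L$ be spanned by the top $p$ eigenvectors of $\Sigma_*$ and of $S$. Their projectors satisfy*
$$\|\Pi_{\hat L}-\Pi_L\|_F^2\le16\operatorname{err}(S)+6(D-p)\lambda_{p+1}/\lambda_p .$$

*Proof.* Scale $S$ so that $\operatorname{tr}(S^{-1}\Sigma_*)=D$. There is a subspace $Z$ of codimension $j\le4\operatorname{err}(S)$ on which $\frac12v^TSv\le v^T\Sigma_*v\le\frac32v^TSv$. The claim is trivial if $j\ge p$.

Otherwise the min-max theorem, applied to $L\cap Z$, gives $\lambda_{p-j}(S)\ge\frac23\lambda_p$. A unit vector $v\in L^\perp\cap Z$ has $v^TSv\le2\lambda_{p+1}$. So its squared projection on the top $p-j$ eigenvectors of $S$ is at most $3\lambda_{p+1}/\lambda_p$. Hence
$$\tfrac12\|\Pi_{\hat L}-\Pi_L\|_F^2=\operatorname{tr}(\Pi_{\hat L}\Pi_{L^\perp})\le2j+3(D-p)\lambda_{p+1}/\lambda_p .\qquad∎$$

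## 4. Discussion

For elliptical inliers, $d/D$ is a threshold for one application of Tyler's M-estimator and not for the recovery problem. Theorems 1.1 and 1.3 describe the trade-off among accuracy, inlier fraction and sample size up to factors $N^\varepsilon$, with the lower bound restricted to low-degree polynomials.

Three questions remain. First, fresh batches require outliers that are independent of the inliers, and we do not know the right rate when the outliers are chosen after seeing the sample. Second, the term $D^2/N_1$ belongs to scatter estimation and may be avoidable in exact subspace recovery. Third, it would be valuable to replace the guessed inliers by a simple iteration, so that both the running time and the list become small.

## 5. Appendix

### 5.1 Proof of Lemma 2.1

Part (a) is the standard bound for a sample covariance matrix [23]. Part (e) holds because any $d$ inliers are almost surely independent.

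For (b), let $Z_i=g_ig_i^T-I$. Then $\|Z_i\|_F\le D$ and $\mathbb E\langle H,Z_i\rangle^2\le2\|H\|_F^2$. Symmetrization and contraction give
$$\mathbb E\sup_{\|H\|_F\le1}\operatorname{avg}_i|\langle H,Z_i\rangle|\le\sqrt2+2D/\sqrt m ,$$
and Markov's inequality finishes the proof.

For (c), the slabs $\{|g\cdot v|\le s\}$ with $|v|=1$ have probability at most $s$, and they form a class of VC dimension $O(D)=o(m)$. So each contains at most $(s+o(1))m$ of the $g_i$. If $g_i^THg_i<s^2\operatorname{tr}H/2$, then the eigenvectors $v$ of $H$ with $|g_i\cdot v|\le s$ carry at least half of $\operatorname{tr}H$. Averaging over the eigenvectors, weighted by their eigenvalues, proves (c).

For (d), delete the eigenvalues of $H$ above $10r^2/D$. What remains is a matrix $H'$ with $0\preceq H'\preceq(10r^2/D)I$ and $\operatorname{tr}H'\ge0.9$. Such matrices have a $(0.1/D)$-net in operator norm of size $(Cr^2)^{D^2}$. Passing to the net changes $g_i^TH'g_i$ by at most $0.1$.

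For a fixed net point, concentration on the sphere gives $\mathbb P(g_i^TH'g_i<0.6)\le e^{-D/(Cr^2)}$. The probability that $j$ indices have this property is at most $(Ne^{-D/(Cr^2)})^j$. A union bound over the net, with $j=C'r^2D\log N$, proves (d). ∎

### 5.2 Proof of Lemma 3.2

Write $\Sigma=\Sigma_A$, and discard the inliers with $|Bg_i|^2<1/2$. By Lemma 2.1(d) there are at most $Cr^2D\log N=o(m)$ of them. The others satisfy $|x^TQx-\operatorname{tr}(Q\Sigma)|\le2|g_i^THg_i|$, where
$$H=D\,B^TQB-\operatorname{tr}(Q\Sigma)\,B^TB,\qquad\operatorname{tr}H=0 .$$

Write $Q=Q_1+Q_2$, where $Q_2$ is $Q$ clipped at $1/\delta$. Then $\|Q_1\|_*\le\delta$, and both parts have Frobenius norm at most $1$. By tameness, $\Sigma$ is the sum of a matrix of operator norm at most $r$ and a matrix of Frobenius norm at most $2\delta$. Hence
$$\|DB^TQ_2B\|_F\le\|Q_2\Sigma\|_F\le r+2,\qquad\|DB^TQ_1B\|_*\le\operatorname{tr}(|Q_1|\Sigma)\le(r+2)\delta .$$
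Also $\|\operatorname{tr}(Q\Sigma)B^TB\|_F\le\|\Sigma\|_F^2/D\le r^2$.

Apply Lemma 2.1(b) to the two terms bounded in Frobenius norm, and Lemma 2.1(a) to the third. Since $1+D/\sqrt m\le C\delta$, the sum over the retained inliers is $O(r^2\delta m\log N)$.

If $\|Q\|\le1/\delta$, each discarded inlier contributes at most $2D/\delta$. As $D^2\le C\delta^2m$, their total is also $O(r^2\delta m\log N)$. ∎

### 5.3 Proof of Lemma 3.3

Let $x$ and $z$ come from the Gaussian vectors $g$ and $g'$. Let $\Omega$ be the event that the Gram matrix of $Bg,Bg'$ has its eigenvalues in $[1/2,3/2]$. By Chebyshev's inequality, $\mathbb P(\Omega^c)\le C\|\Sigma\|_F^2/D^2=o(1)$.

Parametrize the great circle through $x$ and $z$ by its angle $\phi$. Then $h(\phi)=|d\Psi/d\phi|^2$ is a trigonometric polynomial of degree at most $4k$. By the Remez inequality [24], the set $\{h<r^{-1}\max h\}$ has measure $O(r^{-1/(8k)})$.

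Rotating the pair $(g,g')$ by an angle $\omega$ preserves its law, the event $\Omega$, and the circle. On $\Omega$ it moves $x$ around the circle with angular speed between $1/2$ and $2$. Averaging over $\omega$ shows that w.h.p. $h(x)\ge r^{-1}\max h$. In that case
$$|\Psi(x)-\Psi(z)|^2\le\pi^2r\,h(x).$$

On $\Omega$, the component of $Bg'$ orthogonal to $x$ has squared length at least $1/2$. Hence $h(x)\le2D|\nabla\Psi(x)Bg'|^2$. Given $g$, the right side has mean $2\operatorname{tr}(G\Sigma)$, where $G=\nabla\Psi(x)^T\nabla\Psi(x)$.

If $G$ is not a witness, Markov's inequality gives $h(x)\le2r^2\|\nabla\Psi(x)\|_F^2$ except with probability $1/r$. Since $2\pi^2r^3\le r^4$, the lemma follows. ∎

### 5.4 Proof of Theorem 1.3

Put $c=D-d$ and $T=N^{\varepsilon/20}$. Let $k$ be the least positive integer with $\alpha^{-1/k}<N^{\varepsilon/2}c$. Then $k\le\lceil1/\varepsilon\rceil$, and
$$\alpha^2N(c/D)^{2k}\le(2N^{-\varepsilon})^{2k},\qquad\alpha c^{k-1}=o(1)\ \text{ if }k\ge2. \tag{5.1}$$

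Let $\mathcal H_l$ be the space of spherical harmonics of degree $l$. With its standard metric, $SO(D)$ has Ricci curvature $(D-2)/2$, and the matrix coefficients of $\mathcal H_l$ have Laplace eigenvalue $l(l+D-2)$. So for $l\le D-2$, Bakry–Émery hypercontractivity [25] gives
$$\|F\|_s\le(s-1)^{2l}\|F\|_2\qquad(s\ge2) \tag{5.2}$$
for every sum $F$ of matrix coefficients of $\mathcal H_0,\dots,\mathcal H_l$. This includes all polynomials of degree at most $l$ on the sphere.

*Orthogonal polynomials.* For a uniform unit vector $u$, the variable $t=|\Pi_{L_*^\perp}u|^2$ has the law $\operatorname{Beta}(c/2,d/2)$. Its mean is $c/D$ and its variance is at most $2c/D^2$. Let $p_j$ be its orthonormal polynomials. The function $p_j(t)$ spans the elements of $\mathcal H_{2j}$ that are invariant under $O(L_*)\times O(L_*^\perp)$. The formula for Jacobi polynomials at an endpoint gives, for $1\le j\le T$,
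$$p_j(0)^2=\frac{(c/2)_j\,(D/2)_{j-1}\,(D/2+2j-1)}{j!\,(d/2)_j}\le(Cc)^j ,$$
where $(\cdot)_j$ is the rising factorial.

Each zero $\zeta$ of $p_j$ equals $\mathbb E\,tp^2$, where $p$ is the multiple of $p_j/(t-\zeta)$ with $\mathbb Ep^2=1$. By Hölder's inequality and (5.2),
$$|\zeta-c/D|\le\|t-c/D\|_{j+1}\,\|p\|_{2+2/j}^2\le Cj^4\sqrt c/D .$$
Multiplying over the zeros, we obtain
$$p_j(2c/D)=(-1)^jp_j(0)\big(1+O(j^5/\sqrt c)\big)\qquad(j\le T). \tag{5.3}$$

*The outliers.* By (5.3), $|p_j(0)+p_j(2c/D)|\le Cc^{k-1}$ for $j\le2k-1$. By (5.2), the $L^1$ and $L^2$ norms are equivalent on polynomials in $t$ of this degree. The Hahn–Banach theorem therefore gives a function $\chi(t)$ with $|\chi|\le C\alpha c^{k-1}$ and
$$\mathbb E\,\chi p_j=\alpha\big(p_j(0)+p_j(2c/D)\big)\qquad(0\le j\le2k-1).$$
For $k=1$ we take $\chi=2\alpha$. In all cases $|\chi|\le1$, by (5.1).

Give $t$ the law $\alpha\delta_0+\alpha\delta_{2c/D}+(1-\chi)\operatorname{Beta}(c/2,d/2)$, and let $u$ be uniform given $t$. The atom at $0$ is $\alpha\mu_1$. The remainder defines $\mu_0$, which vanishes on proper subspaces. Under this law, $a_j=\mathbb Ep_j(t)$ is zero for $1\le j<2k$, and $a_j^2\le\alpha^2(Cc)^j$ for $2k\le j\le T$.

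*The bound on polynomials.* Let $\rho_j$ be the inner product of the functions $p_j(t)$ that belong to two independent copies of $L_*$. Expand $P$ in products of spherical harmonics. By the Cauchy–Schwarz inequality,
$$\frac{|\mathbb EP-\mathbb E_0P|^2}{\operatorname{Var}_0P}\le\sum_{0<j_1+\dots+j_N\le T/2}\ \mathbb E\prod_{i=1}^Na_{j_i}^2\rho_{j_i}. \tag{5.4}$$
The variable $\rho_j$ is a matrix coefficient of $\mathcal H_{2j}$ at a uniformly random rotation. Schur orthogonality gives $\|\rho_j\|_2=(\dim\mathcal H_{2j})^{-1/2}\le(2T/D)^j$. By (5.2), $\|\rho_j\|_T\le(2T^5/D)^j$.

Each product in (5.4) has at most $T$ factors with $j_i\neq0$. By Hölder's inequality, the right side of (5.4) is at most
$$\Big(1+\alpha^2\sum_{j\ge2k}\big(CT^5c/D\big)^j\Big)^N-1\le\exp\Big(2\alpha^2N\big(CT^5c/D\big)^{2k}\Big)-1 .$$
This is $o(1)$ by (5.1). ∎
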